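# Prior Collapse in Simulation-Based Empirical Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation-based empirical Bayes (SBEB) learns a prior in rounds, using $B$ fresh simulations in each. Its convergence theory treats $B$ as infinite. This paper asks what SBEB learns when $B$ is fixed and the rounds continue. For linear Gaussian inference networks, the learned prior can collapse, and the threshold for collapse does not vanish as $B$ grows. For general simulators, we find the threshold for collapse to a point. For normal means, we determine exactly which ranks the prior can retain. With $d$ dimensions and signal-to-noise ratio $\rho$ in each, about $d\rho/(1+\rho)$ dimensions survive, almost surely, however large $B$ is. Dividing the residual covariance by $B-d-1$ instead of $B$ prevents this loss, and no smaller correction works for all datasets.

## 1 Introduction

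Our subject is the long-run behavior of simulation-based empirical Bayes (SBEB), the algorithm of Shen, Cai, Zhang, and Blei (2026). Consider its simplest use. Each unit has a scalar parameter $z_i$ and a measurement $x_i\sim\mathcal N(z_i,1)$. The measurements have variance $S=2.5$. The units clearly differ, and a Gaussian prior fitted to them has variance $1.5$.

SBEB learns the prior in rounds. A round draws $B$ parameters from the current prior, simulates a measurement for each, and fits an inference network to the pairs. In the example, a linear regression will do. The next prior is the average of the fitted posteriors over the real measurements. Shen et al. prove convergence for an oracle version, in which every posterior is exact.

The algorithm has two controls, the budget $B$ and the number of rounds $T$. *What does it learn when $B$ is fixed and $T$ grows?*

One might expect small fluctuations around the oracle's answer. But in the example, for every sufficiently large $B$, the prior variance tends to zero with probability one. In the limit, all units receive the same estimate, with no reported uncertainty. If $S$ were $3.5$, this would have probability zero.

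Two effects compete. The first is *resampling*: refitting a distribution to its own draws erodes the logarithm of its variance. The second is *extrapolation*: the fitted slope has sampling error, and applying it to widely dispersed real data adds variance. Heuristically, when the prior is nearly Gaussian and very narrow, a round multiplies its variance by

$$
\frac{\chi^2_{B-2}}{B}+S\,\frac{\chi^2_1}{\chi^2_{B-1}},
$$

with independent chi-squared variables. The logarithm has mean about $(S-3)/B$. The oracle's multiplier tends to one in this regime, so the sign of $S-3$ decides the outcome.

In this paper, we turn this calculation into theorems. For general simulators, we find the threshold for collapse to a point. For multivariate normal means, we determine all possible long-run ranks of the prior and the smallest correction that preserves full rank. The results apply to a finite dataset and a finite budget.

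## 2 SBEB with a finite budget

We set up the problem in three parts: the network, the update, and the infinite-budget benchmark.

### 2.1 The network and the learned prior

A simulator $p(x\mid z)$ maps parameters $z\in\mathbb R^d$ to summaries $x\in\mathbb R^k$. Let $\nu$ be the empirical distribution of the observed summaries, with mean $\bar x$ and covariance $S\succ0$. Any sub-Gaussian population distribution may be used instead.

The network is Gaussian and linear in the summaries,

$$
q(z;x)=\mathcal N\big(z;\ \mu+K(x-\bar x),\ V\big).
$$

We call it *full* if $V$ is unrestricted and *diagonal* if $V$ is diagonal. The learned prior is $\int q(z;x)\,\nu(dx)$. It need not be Gaussian. Its mean is $\mu$ and its covariance is

$$
\Sigma=KSK^\top+V. \tag{1}
$$

The first term is the spread of the posterior means across units. The second is the reported posterior covariance. If $\Sigma$ vanishes in some direction, both terms do.

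### 2.2 The finite-budget update

Fix a real number $c$ and a budget $B>\max(c,d+k)$.

> **Algorithm 1.** Start from a nondegenerate prior $\mathcal N(\mu_0,\Sigma_0)$. For $t=1,2,\dots$:
>
> 1. Draw $z_1,\dots,z_B$ independently from the current prior, and simulate $x_b\sim p(x\mid z_b)$.
> 2. Regress $z_b$ on $x_b-\bar x$ by least squares, with intercept $\mu_t$ and slope $K_t$.
> 3. Let $V_t$ be the sum of the residual outer products divided by $B-c$. For the diagonal network, keep only its diagonal.
> 4. Replace the prior by $\int q_t(z;x)\,\nu(dx)$.

With $c=0$, steps 2 and 3 minimize the training loss exactly. This is Algorithm 2 of Shen et al. for our network. Positive $c$ inflates the fitted covariance slightly.

Write $\lambda_1\ge\dots\ge\lambda_d$ for ordered eigenvalues. The *surviving rank* is

$$
r_\infty=\#\{i:\ \limsup_{t\to\infty}\lambda_i(\Sigma_t)>0\}.
$$

### 2.3 Normal means and the infinite-budget update

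In the *normal means model*, $k=d$ and $x\mid z\sim\mathcal N(z,I)$. For this model we use the full network and assume that

$$
R=S-I\succ0,\qquad\text{with eigenvalues }\rho_1\ge\dots\ge\rho_d.
$$

Thus $R$ is the maximum likelihood covariance of a Gaussian prior, and the $\rho_i$ are signal-to-noise ratios. An injective linear Gaussian simulator reduces to this model by a change of coordinates, if its summary is the generalized least squares estimate.

With an infinite budget, a round maps $\Sigma$ to

$$
F(\Sigma)=QSQ+Q,\qquad Q=\Sigma(I+\Sigma)^{-1}. \tag{2}
$$

This is the expectation-maximization (EM) update for a Gaussian prior covariance. When $\nu$ is Gaussian, it is the oracle update of Shen et al. Its iterates converge to $R$ from every nonsingular start. It also has singular fixed points. The complete list is

$$
\Sigma_U=P_URP_U,
$$

where $U$ is a subspace and $P_U$ is its orthogonal projection. Lemma 2 in Appendix A verifies these facts.

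## 3 Collapse and survival of the learned prior

We first treat collapse to a point, for general simulators. We then find the surviving rank for normal means. Last, we show how to prevent collapse. All proofs are in Appendix A.

Throughout, "for large $B$" means for each fixed $B\ge B_0$. The bound $B_0$ may depend on $\nu$, the simulator, $c$, and the sets and tolerances in the statement. It does not depend on the initial prior.

### 3.1 Collapse to a point

**Definition 1 (Excess dispersion).** A simulator is *regular* if it has a density bounded uniformly in $(x,z)$, its law is weakly continuous in $z$, and each moment $\mathbb E[|x|^p\mid z]$ is bounded by a polynomial in $|z|$. The *excess dispersion* of the data at $z$ is

$$
\Delta(z)=\operatorname{tr}\big[\operatorname{Cov}(x\mid z)^{-1}S\big]-k .
$$

**Theorem 1.** *Let the simulator be regular, and let the network be full or diagonal.*

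*(a) Suppose $\Delta(z_0)+c<2$, and let $\varepsilon>0$. For large $B$, with positive probability, $\Sigma_t\to0$ geometrically and $\mu_t$ converges to a point within $\varepsilon$ of $z_0$. This probability tends to one as $(\mu_0,\Sigma_0)\to(z_0,0)$.*

*(b) Suppose $\Delta(z)+c>2$ on a compact set $\mathcal Z$. For large $B$, the probability that $(\mu_t,\Sigma_t)$ converges to a point of $\mathcal Z\times\{0\}$ is zero.*

Data generated by a single parameter $z_0$ have excess dispersion near zero there. So SBEB can collapse onto parameters that the data clearly reject.

### 3.2 The surviving rank

For the rest of this section we work in the normal means model. Here the prior can also collapse onto a subspace.

**Definition 2 (Traps).** For a proper subspace $U$, write $R$ in blocks along $U\oplus U^\perp$, and set

$$
\Delta(U)=\operatorname{tr}R_{22}-\operatorname{tr}\big[R_{21}R_{11}(I+R_{11})^{-2}R_{12}\big]. \tag{3}
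$$

We call $U$ a *trap* if $\Delta(U)+c<\dim U+2$.

**Remark.** If $U$ is spanned by eigenvectors of $R$, then $\Delta(U)$ is the total signal outside $U$. The main calculation, Lemma 4, concerns priors near $\Sigma_U$. For $i>\dim U$, simulation error moves a smoothed version of $\log\lambda_i$ at the mean rate

$$
\frac{\Delta(U)+c-i-1}{B}
$$

per round, to leading order. Each further dimension therefore needs one more unit of signal to survive.

Let $\Pi^m_t$ be a leading $m$-dimensional eigenspace of $\Sigma_t$. The first proposition says when $m$ dimensions survive.

**Proposition 1 (Survival).** *Let $1\le m\le d$, and let $\mathcal U$ be a compact set of $m$-dimensional subspaces. Suppose $\Delta(U')+c>m+1$ whenever $U'$ is a proper subspace of a member of $\mathcal U$.*

*(a) For large $B$, the event that $\lambda_m(\Sigma_t)\to0$ while $\Pi_t^m$ is eventually in $\mathcal U$ has probability zero.*

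*(b) Suppose $\mathcal U$ contains every $m$-dimensional subspace, and let $\varepsilon>0$. For large $B$, almost surely, $\Sigma_t$ is within $\varepsilon$ of $\{\Sigma_U:\dim U\ge m\}$ on a set of rounds of lower density at least $1-\varepsilon$.*

The second says that traps capture the prior.

**Proposition 2 (Capture).** *Let $\mathcal U$ be a nonempty compact set of $m$-dimensional traps, and let $\varepsilon>0$. Let $\mathcal C$ be the event that $\lambda_{m+1}(\Sigma_t)\to0$ geometrically and $\Pi^m_t$ converges to a subspace within $\varepsilon$ of $\mathcal U$. For large $B$:*

*(a) $\mathcal C$ has positive probability.*

*(b) If every $n$-dimensional subspace contains a member of $\mathcal U$, then $\mathcal C$ occurs almost surely on $\{r_\infty\ge n\}$.*

It remains to locate the traps. For $0\le r<d$, define

$$
\Delta_r^-=\rho_{r+1}+\dots+\rho_d,\qquad
\Delta_r^+=(\rho_1+\dots+\rho_{d-r-1})+\rho_d,
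$$

$$
r_\pm=\#\{\,0\le r<d:\ \Delta_r^\pm+c>r+2\,\}.
$$

Both sequences decrease in $r$, and $r_-\le r_+$. We say that there are *no ties* if $\Delta_r^\pm+c\ne r+2$ for every $r$.

**Proposition 3 (Location of traps).** *Let $0\le m<d$.*

*(a) Every $m$-dimensional subspace has $\Delta(U)\ge\Delta_m^-$.*

*(b) Every $(m+1)$-dimensional subspace contains an $m$-dimensional subspace with $\Delta(U)\le\Delta_m^+$.*

*(c) If there are no ties and $r_-\le m\le r_+$, then some $m$-dimensional trap has $\Delta(U')+c>m+1$ for all its proper subspaces $U'$.*

These propositions give the main result.

**Theorem 2.** *Suppose there are no ties. For large $B$ and every initial prior,*

$$
\mathbb P(r_\infty=m)>0\quad\Longleftrightarrow\quad r_-\le m\le r_+ .
$$

When the signal is the same in every direction, the rank is deterministic.

**Corollary 1 (Isotropic data).** *Let $c=0$ and $R=\rho I$, and suppose $(d\rho-2)/(1+\rho)$ is not an integer. For large $B$, almost surely,*

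$$
r_\infty=\max\left\{0,\ \left\lceil\frac{d\rho-2}{1+\rho}\right\rceil\right\},
$$

*and the remaining eigenvalues vanish geometrically.*

The number $d\rho/(1+\rho)$ is the trace of the Bayes shrinkage matrix, or its effective degrees of freedom. SBEB retains about that many dimensions and erases the others.

### 3.3 Preventing collapse

**Corollary 2 (Critical correction).** *If $\rho_d+c<d+1$, then for large $B$, $\lambda_d(\Sigma_t)\to0$ almost surely. If $\rho_d+c>d+1$ and $\varepsilon>0$, then for large $B$, almost surely, $\|\Sigma_t-R\|\le\varepsilon$ on a set of rounds of lower density at least $1-\varepsilon$.*

Thus the uncorrected algorithm loses rank if even one direction has signal-to-noise ratio below $d+1$. The smallest $c$ that prevents this for every $R\succ0$ is $d+1$. The resulting divisor $B-d-1$ is exactly the residual degrees of freedom of the regression.

A larger budget does not remove the threshold, but it postpones collapse.

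**Proposition 4 (Waiting time).** *Let round $t$ use budget $B_t$. There are $\eta,a,C>0$, depending only on $\nu$, $c$ and $\Sigma_0$, such that*

$$
\mathbb P\Big(\min_{t\le T}\lambda_d(\Sigma_t)<\eta\Big)\le C\sum_{t\le T}e^{-aB_t}.
$$

From a fixed initial prior, collapse therefore takes at least exponentially many rounds in $B$, with high probability. Budgets $B_t\ge A\log(t+1)$, with $A$ large, avoid it forever with high probability.

## 4 Related work

**Posterior averaging.** Shen et al. (2026) prove convergence of the oracle update. Hosseintabar et al. (2025) study the same update with conditional diffusion models. They bound its error in terms of per-round fitting errors, which they take as given. Siahkoohi and Alemohammad (2026) show that an exact loop can preserve overconfidence that the data cannot detect. In our normal means model the prior is identifiable, and the loop creates the overconfidence itself.

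**Stochastic EM.** SBEB is related to wake-sleep (Hinton et al., 1995) and stochastic EM (Celeux and Diebolt, 1985). Standard analyses let the simulation size grow (Fort and Moulines, 2003) or work with an ergodic chain (Nielsen, 2000). Sticking at zero variance is familiar from Gibbs samplers with improper posteriors (Hobert and Casella, 1996). Del Moral et al. (2026) prove ergodicity of a different random covariance recursion, that of the ensemble Kalman filter.

**Model collapse.** A Gaussian refitted to its own draws loses all its variance (Shumailov et al., 2024; Alemohammad et al., 2024). This happens even with the unbiased variance estimator (Suresh et al., 2024), and even with linearly growing samples (Ott, 2026). Adding real examples to the training set can prevent it (Bertrand et al., 2024; Turgeman and Tirer, 2026). SBEB lies between these settings. It trains only on synthetic pairs, but it evaluates the network on real data. To our knowledge, the resulting threshold and the law of the surviving rank are new.

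**Lyapunov exponents.** The equal spacing of our growth rates parallels Newman's (1986) formula for products of Gaussian matrices. Averaging log-determinants over random subspaces is a known device in that field (Dedieu and Shub, 2003). Deciding survival by growth rates at the boundary is the central idea of stochastic persistence theory (Benaïm and Schreiber, 2019). We borrow these ideas and prove the statements we need directly.

## 5 Examples

The examples are computed from the theorems. They are not simulation results.

**Normal means.** The table lists the possible surviving ranks for large $B$.

| $d$ | Signal-to-noise ratios | SBEB ($c=0$) | Corrected ($c=d+1$) |
|---|---|---|---|
| 1 | 1.5 | 0 | 1 |
| 1 | 2.5 | 1 | 1 |
| 2 | 10, 2 | 1 | 2 |
| 3 | 3, 1, 1 | 1 or 2 | 3 |
| 21 | all 1 | 10 | 21 |
| 100 | all 9 | 90 | 100 |

In the fourth row, both outcomes have positive probability. Two runs on the same data can end with priors of different dimension.

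**Nonlinear simulators.** Let $c=0$ and $x\mid z\sim\mathcal N(g(z),\sigma^2I)$, where $g$ is continuous with polynomial growth. This includes the nonlinear static simulator of Shen et al. when its noise variances are equal. If $\nu$ is the population distribution, then $\Delta=\operatorname{tr}\operatorname{Cov}(g(z))/\sigma^2$ at every point. The threshold for point collapse is a total signal-to-noise ratio of 2, whatever $g$ is.

**Parameter-dependent noise.** Let $c=0$ and $x\mid z\sim\mathcal N(z,1+z^2)$. Then $\Delta(z)=S/(1+z^2)-1$, which is below 2 for large $|z|$. Every dataset admits collapse with positive probability.

## 6 Discussion

The two controls of SBEB cannot be sent to infinity in either order with the same result. In the normal means model, letting $B$ grow first recovers $R$. Letting $T$ grow first leaves a prior whose rank lies between $r_-$ and $r_+$. The loss occurs even with Gaussian population data and a start at the true prior.

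With a broad initial prior and few rounds, Proposition 4 is reassuring. The risk lies in long runs with small budgets, and in narrow initial priors. Below the threshold, Theorem 1 shows that a sufficiently narrow prior will probably never widen. For normal means, the degrees-of-freedom correction costs nothing and prevents permanent collapse.

The analysis has limits. Our networks have a linear mean and a covariance that does not depend on $x$, so the theorems do not cover the two-layer networks used by Shen et al. The rank law is proved only for normal means with the full network. We do not treat ties, and $B_0$ is not explicit.

## Appendix A Proofs

Constants $C$ do not depend on $B$, the round, or the state $(\mu,K,V)$, unless we say so. The initial state has $K_0=0$ and $V_0=\Sigma_0$. The operators $\mathbb E_t$ and $\mathbb P_t$ condition on the first $t$ rounds. A prime on a fitted quantity marks its next value. Matrix norms are operator norms, and the distance between subspaces is the distance between their projections.

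### Sample covariances and martingales

Let $y\in\mathbb R^n$ have mean zero, covariance $I$, and density at most $Ce^\kappa$, where $\kappa\ge0$. Suppose each of its moments is bounded by a constant. From $B$ independent copies, form

$$
W=\frac1{B-c}\sum_b(y_b-\bar y)(y_b-\bar y)^\top,\qquad h=\|\log W\|,\qquad J=(1+h)\mathbf 1\{h>B^{-1/4}\}.
$$

**Lemma 1.** *For large $B$:*

*(a) $\mathbb E\|W-I\|^p\le C_pB^{-p/2}$ for all $p\ge1$. Also $\mathbb P(J>0)\le CB^{-4}$, and $\mathbb EJ^p\le CB^{-2}(1+\kappa)^p$ for $p=1,2$.*

*(b) Suppose $g$ has three bounded derivatives on a fixed neighborhood of $I$, and $|g(W)|\le C(1+h)$ everywhere. Then, with derivatives taken at $I$,*

$$
B\,\mathbb E[g(W)-g(I)]=(c-1)\,Dg[I]+\tfrac12\,\mathbb E\,D^2g[yy^\top-I,\,yy^\top-I]+O\big(B^{-1/2}(1+\kappa)\big). \tag{4}
$$

*Proof.* The first bound follows from the Marcinkiewicz–Zygmund inequality. By Markov's inequality, $\mathbb P(J>0)$ then decays faster than every power of $B$.

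To control small eigenvalues, let $A$ have columns $y_b-y_{n+1}$ for $b\le n$. Then $W\succeq AA^\top/\{(n+1)(B-c)\}$. Also $\|A^{-1}\|_F^2=\sum_b\delta_b^{-2}$, where $\delta_b$ is the distance from $y_b$ to the affine hull of the other $n$ points. Splitting on whether $|y_b|\le s^{-1/(n+1)}$ gives $\mathbb P(\delta_b\le s)\le Ce^\kappa s^{2/(n+1)}$. Hence $\mathbb Eh^4\le C(1+\kappa+\log B)^4$, and Cauchy–Schwarz completes (a).

For (b), expand $g$ to second order on $\{J=0\}$. By (a), the remainder and the event $\{J>0\}$ contribute $O(B^{-3/2}(1+\kappa))$ to the expectation. Finally, $\mathbb EW=\frac{B-1}{B-c}I$, and $W-I$ differs from $B^{-1}\sum_b(y_by_b^\top-I)$ by $O(1/B)$ in $L^2$. ∎

When $y=(u,w)$, the sample regression of $w$ on $u$ has slope and residual covariance

$$
G=W_{wu}W_{uu}^{-1},\qquad N=W_{ww}-GW_{uw}.
$$

They satisfy $\|G\|\le e^{2h}$ and $e^{-h}I\preceq N\preceq e^hI$.

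We also use the martingale strong law and the Hájek–Rényi inequality (Chow, 1960). If a martingale $\mathcal M_t$ starts at zero and its increments have second moments at most $C$, then for $\Lambda,\beta>0$,

$$
\mathcal M_t/t\to0\ \text{ a.s.},\qquad
\mathbb P\big(\exists t:\ |\mathcal M_t|\ge\Lambda+\beta t\big)\le \frac{C}{\beta\Lambda}. \tag{5}
$$

The *drift* of a process $Y_t$ is $\mathbb E_tY_{t+1}-Y_t$.

### Proof of Theorem 1

Fix $z_0$, and let $\Gamma=\Delta(z_0)+c-2$. Let $\mathcal S$ be the set of states with $|\mu-z_0|\le\eta$ and $\operatorname{tr}\Sigma\le\eta$. The radius $\eta$ will depend on $B$. Define $\kappa=\sum_j\log(\Sigma_{jj}/V_{jj})\ge0$.

**One round.** Fix a state in $\mathcal S$ and a coordinate $j$. The variable $\zeta=(z_j-\mu_j)/\Sigma_{jj}^{1/2}$ is a linear function of a draw from $\nu$ plus an independent Gaussian. The first summand has variance at most $\min(1,\kappa)$. So $\zeta$ has bounded moments, its density is at most $e^{\kappa/2}$, and $|\mathbb E\zeta^4-3|\le C\kappa$.

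Let $\Omega$ be the covariance of the simulated $x$, and set

$$
u=\Omega^{-1/2}(x-\mathbb Ex),\qquad a=\mathbb E[\zeta u^\top],\qquad s=(1-|a|^2)^{1/2},\qquad w=(\zeta-au)/s .
$$

By regularity, the conditional moments of $x$ are continuous in $z$ and polynomially bounded. Hence, uniformly on $\mathcal S$ as $\eta\to0$,

$$
\Omega\to\operatorname{Cov}(x\mid z_0)\succ0,\qquad a\to0,\qquad \mathbb E[w^2uu^\top]\to I,\qquad \mathbb Ew^4-\mathbb E\zeta^4\to0 .
$$

Choose $\eta$ so that these four errors are at most $1/B$. Lemma 1 applies to $y=(u,w)$. With $\tilde S=\Omega^{-1/2}S\Omega^{-1/2}$, both networks satisfy

$$
\Sigma'_{jj}/\Sigma_{jj}=(a+sG)\tilde S(a+sG)^\top+s^2N,\qquad V'_{jj}/\Sigma_{jj}=s^2N. \tag{6}
$$

Write $\xi_0=W_{ww}-1$ and $\xi_u=W_{wu}$. At $a=0$, the logarithm of the first ratio has second-order expansion $\xi_0-\xi_0^2/2+\xi_u(\tilde S-I)\xi_u^\top$. In (4), these terms contribute $c-1$, $-(\mathbb E\zeta^4-1)/2$ and $\Delta(z_0)$, up to $O(1/B)$. Therefore

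$$
\big|B\,\mathbb E_t\log(\Sigma'_{jj}/\Sigma_{jj})-\Gamma\big|\le C_1(B^{-1/2}+\kappa_t).
$$

Equation (6) also gives $\log(\Sigma'_{jj}/V'_{jj})\le C(|a|^2+\|W-I\|^2+J)$. So $\mathbb E_t\kappa_{t+1}^2\le CB^{-2}(1+\kappa_t)^2$.

Set $Y^\pm_{j,t}=\log\Sigma_{t,jj}\pm2C_1\kappa_t/B$. On $\mathcal S$, the drift of $Y^+_j$ is at most $(\Gamma+CB^{-1/2})/B$, and that of $Y^-_j$ is at least $(\Gamma-CB^{-1/2})/B$. Stop these processes when the state leaves $\mathcal S$. Their martingale increments then have second moments bounded in terms of the starting value of $\kappa$.

**Part (b).** Here $\Gamma>0$. If the state stayed in $\mathcal S$ from some round onward, (5) would give $Y^-_{1,t}\to+\infty$. This is impossible in $\mathcal S$. The constants are uniform over $z_0\in\mathcal Z$, and finitely many of the corresponding open balls cover $\mathcal Z$. This proves (b).

**Part (a).** Take $\eta\le\varepsilon$ and $\beta=|\Gamma|/(4B)$. Start with $|\mu-z_0|\le\eta/2$, with $\kappa$ bounded, and with all $Y_j^+\le-2\Lambda$. By (5), with probability tending to one as $\Lambda\to\infty$,

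$$
\log\Sigma_{t,jj}\le-\Lambda-\beta t
$$

up to and including the exit time. The mean moves by

$$
\mu_j'-\mu_j=\Sigma_{jj}^{1/2}\Big[\bar\zeta+(a+sG)\big\{\Omega^{-1/2}(\bar x-\mathbb Ex)-\bar u\big\}\Big],
$$

where $\bar\zeta$ and $\bar u$ are sample means. The variable $\log^+|\cdot|$ of the bracket has bounded second moment. By Chebyshev's inequality and a union bound, it is at most $(\Lambda+\beta t)/4$ in all rounds before exit, with probability tending to one. The steps of $\mu_t$ then have total length below $\eta/2$ for large $\Lambda$. So the state never exits, $\mu_t$ converges, and $\Sigma_t\to0$ geometrically. Since $\kappa_0=0$, this proves the last claim of (a).

It remains to reach such a state from any initial prior. Fix points $(\zeta_b,x_b)\in\mathbb R^{d+k}$, $b\le B$, with nonsingular sample covariance and with each $x_b$ in the support of $p(\cdot\mid z_0)$. Fix a small neighborhood of this configuration. By weak continuity, for every small $\tau>0$, the first round's sample $((z_b-z_0)/\tau,x_b)_b$ lies in that neighborhood with positive probability. On this event, $|\mu_1-z_0|=O(\tau)$, $\|\Sigma_1\|=O(\tau^2)$ and $\kappa_1=O(1)$ as $\tau\to0$. Taking $\tau$ small completes the proof. ∎

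### One round in the normal means model

Let $\mathcal F=\{\Sigma_U\}$, a compact set homeomorphic to the set of all subspaces. For $\Sigma\succeq0$, define

$$
\ell(\Sigma)=\log\det(I+\Sigma)+\operatorname{tr}[S(I+\Sigma)^{-1}]\ge0 .
$$

**Lemma 2.** *We have $\ell(F(\Sigma))\le\ell(\Sigma)$, with equality exactly on $\mathcal F$, which is the set of fixed points of $F$. Moreover,*

$$
f_{\rho_d}(\lambda_i(\Sigma))\le\lambda_i(F(\Sigma))\le f_{\rho_1}(\lambda_i(\Sigma)),\qquad
f_\rho(\lambda)=\lambda+\frac{\lambda^2(\rho-\lambda)}{(1+\lambda)^2}. \tag{7}
$$

*In particular, $\lambda_i(F(\Sigma))\ge\min\{\lambda_i(\Sigma),\rho_d\}$, and $F^t(\Sigma)\to R$ if $\Sigma\succ0$.*

*Proof.* The matrices $\Sigma$ and $F(\Sigma)$ have the same range. The EM inequality (Dempster et al., 1977), for Gaussian priors on that range, reads

$$
\ell(\Sigma)-\ell(F(\Sigma))\ge2\,\mathrm{KL}\big(\mathcal N(0,F(\Sigma))\,\|\,\mathcal N(0,\Sigma)\big).
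$$

Since $F(\Sigma)-\Sigma=Q(R-\Sigma)Q$, the fixed points are the $\Sigma_U$. Next, $F(\Sigma)$ lies between $(1+\rho_d)Q^2+Q$ and $(1+\rho_1)Q^2+Q$. This gives (7) and shows that $f_\rho$ is increasing. From a nonsingular start, the iterates are bounded above and away from singularity. Their limit points are fixed points, so they equal $R$. ∎

Now consider a random round. Write $\zeta=\Sigma^{-1/2}(z-\mu)$ and $\epsilon=x-z$. Rotate them to

$$
u=Q^{1/2}\zeta+(I-Q)^{1/2}\epsilon,\qquad w=(I-Q)^{1/2}\zeta-Q^{1/2}\epsilon .
$$

The vector $y=(u,w)$ has covariance $I$ and is uniformly sub-Gaussian. Also $u=(I-Q)^{1/2}(x-\mu)$ and $z-\mu=Q(x-\mu)+Q^{1/2}w$. Define

$$
H=Q^{1/2}+G(I-Q)^{1/2},\qquad M=HSH^\top+N .
$$

The update is exactly

$$
K'=Q^{1/2}H,\qquad V'=Q^{1/2}NQ^{1/2},\qquad \Sigma'=Q^{1/2}MQ^{1/2}. \tag{8}
$$

At $W=I$ it gives $\Sigma'=F(\Sigma)$. In general,

$$
e^{-h}I\preceq N\preceq M\preceq Ce^{4h}I. \tag{9}
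$$

So $\|\Sigma'\|\le Ce^{4h}$ and $V'\succeq C^{-1}e^{-5h}\Sigma'$.

Let $h_t,J_t$ be the values of $h,J$ in round $t$. The last bound shows that Lemma 1 applies in round $t+1$ with $\kappa\le C(1+J_t)$. Thus

$$
\mathbb E_tJ_{t+1}^p\le CB^{-2}(1+J_t)^p,\qquad p=1,2, \tag{10}
$$

and $\sup_t\mathbb EJ_t^2\le C$ for large $B$.

Call round $t\ge1$, and the state it produces, *typical* if $J_t=0$. Typical states have $\|\Sigma\|\le C$ and $V\succeq\Sigma/C$. From any state, the next round is typical with probability at least $1/2$.

### Growth rates of the eigenvalues

We replace $\log\lambda_i$ by a smooth monotone function. Let $\det_LX$ be the determinant of the compression of $X\succ0$ to a subspace $L$. If $\tilde L=L\oplus\mathbb Rv$, with $v\perp L$ a unit vector, set

$$
\sigma(X;L,\tilde L)=\log\frac{\det_{\tilde L}X}{\det_LX}=\log\min_{l\in L}\,(v+l)^\top X(v+l).
$$

This is increasing in $X$ and bounded in absolute value by $\|\log X\|$. Let $E_i$ be the span of the first $i$ columns of a uniformly random orthogonal matrix. Define

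$$
\psi_i(X)=\mathbb E\,\sigma(X;E_{i-1},E_i).
$$

Fix a nondecreasing function $\theta(\lambda)=\lambda\omega(\lambda)$, with $\omega$ smooth and positive on $[0,\infty)$, such that $\theta=1$ on $[\rho_d/2,\infty)$. Put $\Psi_i(\Sigma)=\psi_i(\theta(\Sigma))\le0$ and $\Psi_0=0$.

**Lemma 3.**

*(a) $|\psi_i(X)-\log\lambda_i(X)|\le C$.*

*(b) $\psi_i(X^{1/2}AX^{1/2})=\psi_i(X)+\mathbb E\,\sigma(A;X^{1/2}E_{i-1},X^{1/2}E_i)$ for $A\succ0$.*

*(c) $\Psi_i(F(\Sigma))\ge\Psi_i(\Sigma)$.*

*(d) If $\Psi_{m+1}(\Sigma)-\Psi_m(\Sigma)\to-\infty$, then $\Psi_{m+1}(F(\Sigma))-\Psi_{m+1}(\Sigma)\to0$.*

*Proof.* By Cauchy–Binet, $\det_{E_i}X/(\lambda_1\cdots\lambda_i)$ lies between the square of one minor of the orthogonal matrix and $1$. That minor has an integrable logarithm, which gives (a). Part (b) follows from $\det_E(X^{1/2}AX^{1/2})=\det_EX\cdot\det_{X^{1/2}E}A$. The function $\psi_i$ is orthogonally invariant and increasing, so it increases in each eigenvalue. With Lemma 2, this gives (c).

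For (d), apply (b) to the diagonal matrices with entries $X_{ii}=\theta(\lambda_i(\Sigma))$ and $A_{ii}=\theta(\lambda_i(F(\Sigma)))/X_{ii}$. By (a), $\lambda_{m+1}(\Sigma)\to0$. By (7), $I\preceq A\preceq CI$ and $A_{ii}\to1$ for $i>m$. If $m\ge1$, then also $X_{m+1,m+1}/X_{mm}\to0$. So $X^{1/2}E_m$ converges almost surely to the span of the first $m$ coordinates. The integrand in (b) is bounded and tends to zero. ∎

Define $\mathcal D_i=B\{\mathbb E_t\Psi_i(\Sigma_{t+1})-\Psi_i(F(\Sigma_t))\}$. On $\mathcal F$, define the continuous function

$$
\gamma_i(\Sigma_U)=\begin{cases}\Delta(U)+c-i-1,&\dim U<i,\\ 0,&\dim U\ge i.\end{cases}
$$

**Lemma 4.** *We have $|\mathcal D_i|\le C(1+J_t)$. Along any sequence of typical states with $B\to\infty$ and $\Sigma\to\Sigma_U$, we have $\mathcal D_i\to\gamma_i(\Sigma_U)$.*

*Proof.* Let $\tilde M=M^{1/2}\omega(M^{1/2}QM^{1/2})M^{1/2}=M\omega(QM)$. By (8), $\theta(\Sigma')=Q^{1/2}\tilde MQ^{1/2}$. Lemma 3(b) gives

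$$
\Psi_i(\Sigma')=\psi_i(Q)+\mathbb E_E\,g(W),\qquad g(W)=\sigma(\tilde M;L_{i-1},L_i),\qquad L_j=Q^{1/2}E_j. \tag{11}
$$

The function $g$ is smooth in $W$. Its derivatives are jointly continuous in $0\preceq Q\preceq I$ and the pair $L_{i-1}\subset L_i$, which range over a compact set. By (9), $|g(W)|\le C(1+h)$. So (4) holds uniformly, and the first claim follows.

The leading term of (4) is continuous in $Q$, the two subspaces, and the fourth moments of $y$. By bounded convergence, it suffices to evaluate it at each limit point, for almost every $(E_j)$. Let $r=\dim U$. In the limit,

$$
Q=\operatorname{diag}(Q_1,0),\qquad Q_1=I-S_{11}^{-1},\qquad \Omega:=(I-Q)^{-1}=\operatorname{diag}(S_{11},I).
$$

Almost surely, this $Q^{1/2}$ maps $E_r$ onto $U$. Thus every limit of $L_j$ lies in $U$ if $j\le r$, and contains $U$ if $j\ge r$.

*The case $i\le r$.* For $W$ near $I$, the matrix $Q^{1/2}MQ^{1/2}$ has range $U$, and its nonzero eigenvalues exceed $\rho_d/2$. So $Q^{1/2}\tilde MQ^{1/2}=P_U$. The compression of $\tilde M$ to $U$ does not depend on $W$, and the leading term is zero.

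*The limiting law of $\zeta$.* Put $\alpha=\Sigma^{-1/2}K$. Then $\zeta$ is $\alpha$ times a centered draw from $\nu$, plus an independent $\mathcal N(0,I-\alpha S\alpha^\top)$ vector. Let $Q_\circ,H_\circ,M_\circ$ come from the round that produced the state. By (8), $O=\Sigma^{-1/2}Q_\circ^{1/2}M_\circ^{1/2}$ is orthogonal, and

$$
\alpha=OM_\circ^{-1/2}H_\circ,\qquad \Sigma^{1/2}=OM_\circ^{1/2}Q_\circ^{1/2}.
$$

That round was typical. So at any limit point, $H_\circ=Q_\circ^{1/2}$ and $M_\circ=I+Q_\circ^{1/2}SQ_\circ^{1/2}$, which preserves the range of $Q_\circ$. Hence $\alpha$ and $\Sigma$ have the same limiting range, $U$. For a unit vector $v\perp U$, it follows that $v^\top\zeta$ is standard normal and independent of $P_{v^\perp}\zeta$.

*The case $i>r$.* Write $L=L_{i-1}\supset U$ and $L_i=L\oplus\mathbb Rv$. The matrix $\omega(QM)-\omega(0)I$ has range in $U$. So $\omega(QM)$ preserves $L$ and $L_i$, and it acts on $L_i/L$ as $\omega(0)$. Therefore

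$$
g(W)=\log\omega(0)+\log\big(M_{vv}-M_{vL}M_{LL}^{-1}M_{Lv}\big).
$$

Let $\xi_0,\xi_u,\xi_L$ be the entries of $\Xi=W-I$ that pair $v^\top w$ with itself, with $u$, and with $P_Lw$. The variable $v^\top w=v^\top\zeta$ is standard normal and independent of $(u,P_Lw)$. So the corresponding entries of $yy^\top-I$ are uncorrelated. The first has variance 2, and the others have variance 1. From the definition of $M$,

$$
\begin{aligned}
M_{vv}&=1+\xi_0+\xi_u(\Omega^{-1/2}S\Omega^{-1/2}-I)\xi_u^\top+O(\|\Xi\|^3),\\
M_{vL}&=\xi_L+\xi_u\,\Omega^{-1/2}SQ^{1/2}|_L+O(\|\Xi\|^2),\\
M_{LL}&=\operatorname{diag}(S_{11},I_{i-1-r})+O(\|\Xi\|).
\end{aligned}
$$

In (4), the terms $\xi_0-\xi_0^2/2$ contribute $c-2$. The quadratic term of $M_{vv}$ contributes $\operatorname{tr}(\Omega^{-1}S)-d=\operatorname{tr}R_{22}$. Since $(S\Omega^{-1}S)_{11}=S_{11}+R_{12}R_{21}$, the subtracted term contributes

$$
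\operatorname{tr}S_{11}^{-1}+(i-1-r)+\operatorname{tr}\big[S_{11}^{-1}Q_1(S_{11}+R_{12}R_{21})\big]
=i-1+\operatorname{tr}\big[R_{21}R_{11}S_{11}^{-2}R_{12}\big].
$$

The total is $\Delta(U)+c-i-1$. ∎

The next lemma uses the gain in likelihood to handle states far from $\mathcal F$. Let $Z_t=\ell(\Sigma_t)/B+J_t\ge0$.

**Lemma 5.** *Let $\gamma$ be a bounded continuous extension of $\gamma_i$ to all $\Sigma\succeq0$, and let $\delta>0$. For every sufficiently large constant $A$, and then for large $B$,*

$$
|\mathcal D_i-\gamma(\Sigma_t)|\le\delta+AB\,(Z_t-\mathbb E_tZ_{t+1})\qquad\text{for all }t\ge1 .
$$

*Proof.* Put $D_t=\ell(\Sigma_t)-\ell(F(\Sigma_t))\ge0$. Apply Lemma 1(b) to $\ell(\Sigma')$, and use (10). For large $B$,

$$
B(Z_t-\mathbb E_tZ_{t+1})\ge D_t+BJ_t-C(1+J_t)/B\ge D_t+J_t-C/B .
$$

By Lemma 4 and compactness, $|\mathcal D_i-\gamma|\le\delta/2$ at typical states in some fixed neighborhood of $\mathcal F$, for large $B$. At the other typical states, $D_t$ is bounded below by a positive constant, by Lemma 2. At atypical states, $J_t\ge1$. Since $|\mathcal D_i-\gamma|\le C(1+J_t)$, all states satisfy $|\mathcal D_i-\gamma|\le\delta/2+A(D_t+J_t)$ for large $A$. Now take $B\ge2AC/\delta$. ∎

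Two observations will be used in both of the next proofs.

First, $|\Psi_i(\Sigma_{t+1})-\Psi_i(F(\Sigma_t))|$ and $Z_{t+1}$ are at most $C(1+J_{t+1})$, by (9) and (11). So (5) applies to the martingale part of any linear combination of the $\Psi_i(\Sigma_t)$ and $Z_t$. By (10), its constant is uniform over typical starting states.

Second, suppose a continuous function on $\mathcal F$ is positive on $\mathcal F\cap\mathcal K$, where $\mathcal K$ is closed. Then it has a bounded continuous extension that is at least some $\beta>0$ within some distance $\eta>0$ of $\mathcal K$. Indeed, by compactness it is at least $\beta$ on the part of $\mathcal F$ within $2\eta$ of $\mathcal K$. Take a bounded Tietze extension $\gamma$ and add $\chi\cdot(\beta-\gamma)_+$. Here $\chi$ is a continuous cutoff, equal to one within $\eta$ of $\mathcal K$ and zero beyond $2\eta$.

### Proof of Proposition 1

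Let $\gamma$ be a bounded continuous extension of $\gamma_m$. By Lemmas 3(c) and 5, the process $\Psi_m(\Sigma_t)-AZ_t$ has drift at least $(\gamma(\Sigma_t)-\delta)/B$. The process is nonpositive, so (5) gives

$$
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\gamma(\Sigma_t)\le\delta\qquad\text{a.s.} \tag{12}
$$

For (a), let $\mathcal K$ be the closed set of $\Sigma\succeq0$ of rank below $m$ whose range lies in a member of $\mathcal U$. By assumption, $\gamma_m>0$ on $\mathcal F\cap\mathcal K$. Choose $\gamma\ge\beta$ near $\mathcal K$, and take $\delta<\beta$. On the event in (a), the distance from $\Sigma_t$ to $\mathcal K$ is eventually at most $\lambda_m(\Sigma_t)$, which tends to zero. This contradicts (12).

For (b), let $\phi(\Sigma)$ be the distance to $\{\Sigma_U:\dim U\ge m\}$, truncated at 1. On $\mathcal F$, we have $\gamma_m\ge\beta\phi$ for some $\beta>0$. Replace any extension $\gamma$ by $\max(\gamma,\beta\phi)$. Then (12), with $\varepsilon<1$ and $\delta=\beta\varepsilon^2$, gives the claim. ∎

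### Proof of Proposition 2

Shrink $\varepsilon$ so that the closed $\varepsilon$-neighborhood $\mathcal U_\varepsilon$ of $\mathcal U$ consists of traps. Write $\Pi_t=\Pi_t^m$. When $m=0$, omit the statements about $\lambda_m$ and the motion of $\Pi_t$.

**The spectral gap widens.** Let $\mathcal K$ be the set of $\Sigma\succeq0$ whose range lies in a member of $\mathcal U_\varepsilon$. At $\Sigma_U\in\mathcal K$, the difference $\gamma_{m+1}-\gamma_m$ equals $-1$ if $\dim U<m$. It equals $\Delta(U)+c-m-2<0$ if $\dim U=m$. So we can choose extensions whose difference is at most $-5\beta<0$ near $\mathcal K$. Apply Lemma 5 to both, with $\delta=\beta$ and $A\ge3$. Define

$$
Y_t=\Psi_{m+1}(\Sigma_t)-\Psi_m(\Sigma_t)+2AZ_t .
$$

Now fix a large $B$. Suppose $\Pi_t\in\mathcal U_\varepsilon$ and $Y_t\le-\Lambda$, with $\Lambda$ large. Then $\Sigma_t$ is near $\mathcal K$, by Lemma 3(a). Also $\Psi_{m+1}(F(\Sigma_t))-\Psi_{m+1}(\Sigma_t)\le\beta/B$, by Lemma 3(d). With Lemma 3(c) for $\Psi_m$, we obtain

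$$
\mathbb E_tY_{t+1}-Y_t\le-2\beta/B. \tag{13}
$$

**The subspace settles.** Let $v\perp\Pi_t$ be a unit vector. By (8),

$$
\lambda_m(\Sigma')\,|P_{\Pi_{t+1}}v|^2\le v^\top\Sigma'v\le\|M\|\lambda_{m+1}(Q)\le\|M\|\|M^{-1}\|\lambda_{m+1}(\Sigma').
$$

If $Y_{t+1}\le-\Lambda$, then (9) and Lemma 3(a) give

$$
\|P_{\Pi_{t+1}}-P_{\Pi_t}\|^2\le Ce^{5h_{t+1}}\frac{\lambda_{m+1}(\Sigma')}{\lambda_m(\Sigma')}\le Ce^{Y_{t+1}}. \tag{14}
$$

Restart the clock at a state such that

$$
J=0,\qquad Y\le-2\Lambda,\qquad \operatorname{dist}(\Pi,\mathcal U)\le\varepsilon/2. \tag{15}
$$

For large $\Lambda$, (5) shows that the martingale part of $Y_t$ stays below $\Lambda+\beta t/B$ with probability at least $1/2$. On that event, induction with (13) and (14) gives $Y_t\le-\Lambda-\beta t/B$ and $\Pi_t\in\mathcal U_\varepsilon$ for all $t$. The induction closes because the steps of $\Pi_t$ sum to at most $C\sum_te^{-(\Lambda+\beta t/B)/2}<\varepsilon/2$. So $\mathcal C$ occurs.

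**Reaching (15).** Fix $\tau_0>0$. Consider a typical state for which some $U\in\mathcal U$ lies in the span of the eigenvectors of $\Sigma$ with eigenvalues at least $\tau_0$. For $0<\tau<1/2$, let

$$
M_*=Q^{-1/2}P_UQ^{-1/2}+\tau I,\qquad
W_*=\begin{pmatrix}I&-\Sigma^{1/2}\\-\Sigma^{1/2}&\Sigma+M_*\end{pmatrix}.
$$

At $W=W_*$ we have $H=0$ and $M=M_*$. Since $\|M_*\|\le2+1/\tau_0$, these $W_*$ lie in a compact set of positive definite matrices, for fixed $\tau$ and $\tau_0$. At typical states, the density of $y$ is uniformly bounded below on each compact set, because $V\succeq\Sigma/C$. Hence $\|M-M_*\|\le\tau$ with probability at least some $p(B,\tau,\tau_0)>0$. In that case $P_U\preceq\Sigma'\preceq P_U+2\tau I$.

Let one more round be typical. The resulting covariance lies between $C^{-1}P_U$ and $C(P_U+\tau I)$. Its leading $m$-dimensional eigenspace is within $C\sqrt\tau$ of $U$, and $Y\le\log\tau+C$. For small $\tau$, this state satisfies (15).

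**Conclusion.** We have shown that $\mathbb P_t(\mathcal C)$ is bounded below, in terms of $B$ and $\tau_0$, at every typical state of the kind just considered. The first round is typical with positive probability, and $\Sigma_1\succ0$. This proves (a).

For (b), suppose $\lambda_n(\Sigma_t)\ge\tau_0$, where $\tau_0\le1$. For $n=0$, no condition is needed. With probability at least $1/2$, the next state is typical and has $\lambda_n\ge\tau_0/C$. Its leading $n$-dimensional eigenspace contains a member of $\mathcal U$. So $\mathbb P_t(\mathcal C)$ is again bounded below. On $\{r_\infty\ge n\}$ this happens infinitely often, for some rational $\tau_0$. Lévy's zero-one law, $\mathbb P_t(\mathcal C)\to\mathbf 1_{\mathcal C}$, gives (b). ∎

### Proof of Proposition 3

**Part (a).** Since $R_{11}(I+R_{11})^{-2}\preceq R_{11}^{-1}$, we have $\Delta(U)\ge\operatorname{tr}(R_{22}-R_{21}R_{11}^{-1}R_{12})$. This Schur complement is the inverse of the compression of $R^{-1}$ to $U^\perp$. By interlacing, its trace is at least $\Delta_m^-$.

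**Part (b).** Compress $R$ to the given subspace, and let $U$ be spanned by the top $m$ eigenvectors of the compression. By interlacing, $\operatorname{tr}R_{11}\ge\rho_{d-m}+\dots+\rho_{d-1}$. So $\Delta(U)\le\operatorname{tr}R_{22}\le\Delta_m^+$.

**Part (c).** For $m=0$, take $U=\{0\}$. Let $m\ge1$, and let $e_1,\dots,e_d$ be ordered orthonormal eigenvectors of $R$.

First try $U_0=\operatorname{span}(e_{d-m+1},\dots,e_d)$. Applying (a) inside $U_0$ shows that each proper subspace $U'$ of $U_0$ satisfies

$$
\Delta(U')\ge\rho_1+\dots+\rho_{d-m}+\rho_d=\Delta^+_{m-1}>m+1-c .
$$

If $U_0$ is a trap, we are done.

Otherwise, move $U_0$ continuously to $\operatorname{span}(e_1,\dots,e_m)$, rotating one basis vector at a time from some $e_{i+1}$ to $e_i$. The endpoint is a trap, because $m\ge r_-$ and there are no ties. So some $U$ on the path satisfies

$$
m+1+\frac1{1+\rho_d}<\Delta(U)+c<m+2 .
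$$

It suffices to show that

$$
\Delta(U')\ge\Delta(U)-\frac1{1+\rho_d}\qquad\text{for all }U'\subsetneq U. \tag{16}
$$

The subspace $U$ is spanned by a unit vector $w\in\operatorname{span}(e_i,e_{i+1})$ and $m-1$ other eigenvectors. Let $e\perp w$ be a unit vector in that plane. Then $w$ is an eigenvector of $R_{11}$, with eigenvalue $\tau\in[\rho_{i+1},\rho_i]$. Every eigenvalue of $R_{11}$ is at most $\tau$ or at least $\rho_i$. Hence

$$
R_{11}-\tau I\preceq S_{11}^2/(1+\rho_i). \tag{17}
$$

Write $|v|_A^2=v^\top Av$, and let $\mathcal P_U$ be the $S$-orthogonal projection onto $U$. A block calculation turns (3) into

$$
\Delta(U)=\operatorname{tr}R-\operatorname{tr}(\mathcal P_U^\top R\,\mathcal P_U).
$$

The vector $y=\mathcal P_Ue$ is a multiple of $w$, and $\mathcal P_U$ vanishes on $(U+\mathbb Re)^\perp$. Put $n=y-\mathcal P_{U'}y\in U$. Since $\mathcal P_{U'}=\mathcal P_{U'}\mathcal P_U$,

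$$
\Delta(U')-\Delta(U)=\Delta_U(U')+2y^\top Rn-|n|_R^2, \tag{18}
$$

where $\Delta_U$ is (3) computed inside $U$, with $R_{11}$ in place of $R$.

Let $\hat S\succeq I$ be the Schur complement of the $U'$ block in $S_{11}$. The inequality $\lambda/(1+\lambda)^2\le1/(1+\lambda)$ gives

$$
\Delta_U(U')\ge\operatorname{tr}(\hat S-I)\ge\|\hat S\|-1\ge0 .
$$

This proves (16) if $n=0$. Otherwise, let $v=S_{11}n$ and $s=|v|^2/|n|_S^2\ge1$. We have $v\perp U'$ and $v^\top\hat S^{-1}v=v^\top S_{11}^{-1}v=|n|_S^2$. So $\|\hat S\|\ge s$.

Next, $y^\top Rn=\frac\tau{1+\tau}\,y^\top Sn=\frac\tau{1+\tau}|n|_S^2\ge0$. Also $|n|_S^2\le|e|_S^2\le1+\rho_i$. With (17), these give

$$
2y^\top Rn-|n|_R^2\ \ge\ \frac\tau{1+\tau}|n|_S^2-|n|_R^2\ =\ -\frac{n^\top(R_{11}-\tau I)n}{1+\tau}\ \ge\ -\frac s{1+\tau}.
$$

So (18) is at least $s-1-s/(1+\tau)\ge-1/(1+\tau)$. This proves (16). ∎

### Proof of Theorem 2

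Suppose $r_-\ge1$. By Proposition 3(a), every subspace of dimension below $r_-$ has $\Delta+c>r_-+1$. Proposition 1(a), applied to all $r_-$-dimensional subspaces, gives $r_\infty\ge r_-$ almost surely.

Suppose $r_+<d$. The $r_+$-dimensional subspaces with $\Delta\le\Delta^+_{r_+}$ form a compact set of traps. By Proposition 3(b), Proposition 2(b) applies with $n=r_++1$. But $\mathcal C$ implies $r_\infty\le r_+$. So $\{r_\infty>r_+\}$ has probability zero.

Now let $r_-\le m\le r_+$. If $m=d$, then $r_-=d$ because $\Delta^-_{d-1}=\Delta^+_{d-1}$, and we are done. Otherwise, take the trap $U$ from Proposition 3(c). By continuity and compactness, its strict inequalities hold throughout a closed $2\varepsilon$-neighborhood of $U$. By Proposition 2(a), with positive probability $\lambda_{m+1}(\Sigma_t)\to0$ and $\Pi_t^m$ converges to within $\varepsilon$ of $U$. If $m\ge1$, Proposition 1(a) rules out $\lambda_m(\Sigma_t)\to0$ on this event. So $r_\infty=m$ with positive probability. ∎

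### Proof of Corollaries 1 and 2

If $R=\rho I$, then $\Delta_r^\pm=(d-r)\rho$. This exceeds $r+2$ exactly when $r<(d\rho-2)/(1+\rho)$. So Theorem 2 gives the stated rank, which we call $m$. If $m<d$, every $m$-dimensional subspace is a trap. Proposition 2(b), with $n=m$, gives geometric decay.

If $\rho_d+c<d+1$, the span of the top $d-1$ eigenvectors of $R$ is a trap. Proposition 2(b), with $n=d$, shows that $r_\infty<d$ almost surely. If $\rho_d+c>d+1$, Propositions 3(a) and 1(b), with $m=d$, give the second claim. ∎

### Proof of Proposition 4

Let $\eta=\min\{\lambda_d(\Sigma_0),\rho_d/2\}$. By (7), $\lambda_d(\Sigma)\ge\eta$ implies $\lambda_d(F(\Sigma))\ge f_{\rho_d}(\eta)>\eta$. The matrix $M$ in (8) is at least $I$ at $W=I$, and it is continuous there, uniformly in $Q$. So there is $\delta>0$ such that $\|W-I\|\le\delta$ implies

$$
\Sigma'\succeq\frac{\eta}{f_{\rho_d}(\eta)}\,F(\Sigma).
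$$

Such a round preserves the inequality $\lambda_d\ge\eta$. Since $y$ is uniformly sub-Gaussian, Bernstein's inequality bounds the conditional probability that round $t$ has $\|W-I\|>\delta$ by $Ce^{-aB_t}$. A union bound completes the proof. ∎
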